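# On Consistency of Boosting with Nonconvex Gamma-Phi Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Scott showed that many nonconvex Gamma-Phi losses are classification-calibrated. Calibration concerns global minimizers of the risk, which boosting need not find. We determine exactly which regular Gamma-Phi losses make gradient boosting Bayes consistent: the loss must be unbounded and must satisfy a finite-dimensional condition that we call *gradient-calibration*. In particular, the sigmoid, savage and generalized cross entropy losses all fail, even without label noise. We also give what are, to our knowledge, the first nonconvex multiclass losses for which boosting is provably universally consistent. They include losses of arbitrarily slow growth. For losses that are functions of the softmax probability, a logarithmic growth barrier appears as soon as there are three classes.

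## 1 Introduction

Let $P$ be a distribution on $\mathcal X\times[k]$, where $k\ge2$. A score function $f:\mathcal X\to\mathbb R^k$ predicts the label $\arg\max_j f_j(x)$. It is usually trained by decreasing a surrogate risk $R(f)=\mathbb E\,\mathcal L_Y(f(X))$. The theory of *classification-calibration* (CC) says when $R(f_n)\to\inf R$ forces the 01-risk of $f_n$ to approach the Bayes risk (Zhang, 2004; Tewari and Bartlett, 2007).

Wang and Scott (2023) proved CC for a large family of Gamma-Phi losses, which come from multiclass boosting (Beijbom et al., 2014; Saberian and Vasconcelos, 2019). Their theorem does not require convexity. This matters because convex boosters are vulnerable to label noise (Long and Servedio, 2010), while a nonconvex loss can give vanishing weight to badly misclassified examples.

For a nonconvex loss, however, nothing guarantees the premise $R(f_n)\to\inf R$. Boosting is a local method and only approaches stationarity. CC therefore leaves open whether boosting with these losses learns the Bayes classifier. We answer this question with a necessary and sufficient condition on the loss.

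### 1.1 Our contributions

For Gamma-Phi losses satisfying mild regularity conditions, we prove the following.

1. **Theorem 3.3.** Gradient boosting is consistent if and only if the loss is unbounded and gradient-calibrated. The same condition characterizes when approximate stationarity, however obtained, implies consistency.
2. **Theorems 3.5 and 3.6.** Failure occurs even with a fixed set of weak learners. Every bounded loss fails on noise-free data, although the weak learners have dense span. Every unbounded loss that is not *star-monotone* fails with two weak learners whose span contains the exact risk minimizer.
3. **Theorem 3.7.** The condition is explicit for two classes. For every $k$ it holds for pairwise comparison losses of arbitrarily slow growth, and for a logarithm of the cross entropy. For $k\ge3$ it fails for every transform of the cross entropy whose derivative is $o(1/u)$.

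### 1.2 Related works

Wang and Scott (2023, 2024) give conditions for CC, and Mao et al. (2023) give regret bounds for several nonconvex softmax losses. These results are stated in terms of global suboptimality. Our reduction from the boundary of the simplex to problems with fewer classes follows an idea of Wang and Scott (2023).

**Consistency of boosting.** The results of Zhang and Yu (2005), Bickel et al. (2006), Bartlett and Traskin (2007) and Biau and Cadre (2021) rely on convexity. Our stopping rule uses a summability argument that goes back to Jones (1987). Biau and Cadre use a version of it.

**Nonconvex boosting.** Mason et al. (1999) prove convergence to stationarity. Nock and Mansour (2024) analyze the training loss under weak learning assumptions. The closest statistical work is that of Li and Bradic (2018). They use local curvature to study the consistency of a binary booster whose update is not gradient descent.

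**Nonconvex landscapes.** Bounded losses can create many local minima (Auer et al., 1995). Mei et al. (2018) and Foster et al. (2018) control the stationary points of well-specified single-output models through monotonicity relative to the optimum, a condition associated with Minty (1962). Sypherd et al. (2022) study the landscape of the binary generalized cross entropy. We show that a monotonicity condition of this kind is necessary, and we need no parametric assumption for sufficiency.

### 1.3 Notations

The probability simplex is $\Delta^k$, and $\Delta^k_+$ is the subset of vectors with positive entries. The standard basis is $e_1,\dots,e_k$ and $|\cdot|$ is the Euclidean norm. A vector is *centered* if its entries sum to zero.

**Distributions.** Instance spaces are Polish and functions are Borel. We write $p(x)\in\Delta^k$ for the law of $Y$ given $X=x$, and $\|g\|_1=\mathbb E|g(X)|$.

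**Risks.** The excess 01-risk of $\arg\max\circ f$ over the Bayes risk is $\mathcal E(f)$. Ties go to the largest index, although the positive results hold for any rule. We write
$$R'(f)[g]=\mathbb E\langle\nabla\mathcal L_Y(f(X)),g(X)\rangle .$$
A hat denotes the empirical version of a quantity, computed from $n$ independent samples.

## 2 Background

**Definition 2.1.** The *Gamma-Phi loss* of $\gamma:[0,\infty)\to[0,\infty)$ and $\phi:\mathbb R\to[0,\infty)$ is
$$\mathcal L_y(v)=\gamma(\Sigma_y(v)),\qquad \Sigma_y(v)=\sum_{j\ne y}\phi(v_y-v_j).$$
Put $\psi(z)=\mathcal L_1(ze_1)$. We call $\mathcal L$ *regular* if the following hold.

- (R1) $\gamma$ and $\phi$ are $C^2$, $\gamma'$ is bounded and positive on $(0,\infty)$, and $\phi'<0$. Both $\phi(u)$ and $u\phi'(u)$ tend to $0$ as $u\to+\infty$.
- (R2) There is a $\beta$ such that $|\nabla\mathcal L_y|\le\beta$ and $\|\nabla^2\mathcal L_y\|_{\rm op}\le\beta$ everywhere.
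- (R3) If $\mathcal L$ is bounded, then $\psi'$ is monotone on some half-line $(-\infty,z_0]$.

All losses below are regular. Such a loss is unbounded exactly when both $\gamma$ and $\phi$ are.

**Example 2.2.** *Pairwise comparison losses* have $\gamma(x)=x$. The choice $\phi(u)=1/(1+e^u)$ gives the sigmoid loss.

*Softmax losses* have $\phi(u)=e^{-u}$ and $\gamma(x)=G(\log(1+x))$, so that
$$\mathcal L_y(v)=G\big(-\log\operatorname{softmax}(v)_y\big).$$
They satisfy (R1) and (R2) if $G$ is $C^2$, $G'>0$ on $(0,\infty)$, and $G',G''$ are bounded. The cross entropy has $G(u)=u$. The savage loss has $G(u)=(1-e^{-u})^2$. The generalized cross entropy (Zhang and Sabuncu, 2018) has $G(u)=(1-e^{-\alpha u})/\alpha$ with $0<\alpha\le1$. These four named losses are regular.

The same $\gamma$ and $\phi$ define an $\ell$-class loss for each $2\le\ell\le k$. For $q\in\Delta^\ell$, its *conditional risk* is $C_q(v)=\sum_yq_y\mathcal L_y(v)$, where $v\in\mathbb R^\ell$. We call $v$ *wrong for $q$* if $v_y=\max v$ for some $y$ with $q_y<\max q$.

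By Wang and Scott (2023, Theorem 3.3), a regular loss is CC whenever $\gamma$ is unbounded and $\gamma'(0)>0$.

A *dictionary* of weak learners is a countable set $\mathcal H=-\mathcal H$ of functions $h:\mathcal X\to\mathbb R^k$ with $|h|\le1$. *Gradient boosting* with learning rate $\eta\in(0,1/\beta]$ is the following procedure (cf. Mason et al., 1999).

- L1. Start from $f_0=0$.
- L2. Choose $h_t\in\mathcal H$ maximizing the *edge* $-\hat R'(f_t)[h]$, and let $\nu_t$ be the maximum.
- L3. Set $f_{t+1}=f_t+\eta\nu_th_t$ and return to L2.

We assume that the maximum is attained and that ties are resolved measurably. Note that $0\le\eta\nu_t\le1$.

The dictionary may depend on the sample size, as it does when tree depth or resolution grows with $n$. Let
$$\operatorname{Rad}_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\langle\sigma_i,h(X_i)\rangle ,$$
where the $\sigma_i$ are independent and uniform on $\{\pm1\}^k$.

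**Definition 2.3.** A *schedule* $(\mathcal H_n,T_n)_n$ of dictionaries and iteration budgets $T_n\to\infty$ is *admissible* for $P$ if

- (A1) $T_n^2\operatorname{Rad}_n(\mathcal H_n)\to0$, and
- (A2) for each bounded $g$ there are $g_n\in T_n^{1/4}\operatorname{conv}\mathcal H_n$ with $\|g_n-g\|_1\to0$.

The loss is *boosting-consistent* if, for every $P$, every admissible schedule and every $\eta\in(0,1/\beta]$, there are data-dependent times $\tau_n\le T_n$ with $\mathcal E(f_{\tau_n})\to0$ in probability.

A fixed dictionary with dense span in $L^1$ and $\operatorname{Rad}_n=O(n^{-1/2})$ is admissible with $T_n=\lfloor n^{1/5}\rfloor$. On $\mathbb R^d$, the functions $\pm1_Be_y$ with $B$ a rational box form such a dictionary for all $P$ at once. Boosting-consistency therefore yields a universally consistent algorithm.

The next definition replaces minimization by stationarity in the usual consistency transfer property.

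**Definition 2.4.** The loss has the *first-order transfer property* if, for every $P$, we have $\mathcal E(f_n)\to0$ whenever $f_n$ are bounded functions satisfying
$$\sup_nR(f_n)<\infty,\qquad \limsup_nR'(f_n)[f_n]\le0,\qquad R'(f_n)[g]\to0\ \text{ for every bounded }g. \tag{1}$$
The bound on $|f_n|$ may depend on $n$.

## 3 Main results

**Definition 3.1.** Let $q\in\Delta^\ell_+$. A finitely supported random vector $V\in\mathbb R^\ell$ is *stationary for $q$* if
$$\mathbb E\,\nabla C_q(V)=0\qquad\text{and}\qquad\mathbb E\langle\nabla C_q(V),V\rangle=0 .$$
The loss is *gradient-calibrated* if, for all $2\le\ell\le k$ and $q\in\Delta^\ell_+$, no stationary $V$ is wrong for $q$ with positive probability.

Stationarity says that $(0,1)$ is a critical point of $(a,\theta)\mapsto\mathbb E\,C_q(a+\theta V)$. This is the risk of a linear model with an intercept and one feature that is independent of the label.

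**Definition 3.2.** The $\ell$-class loss is *star-monotone* if
$$\langle\nabla C_q(v),v-w\rangle\ge0\quad\text{for all }v$$
whenever $q\in\Delta_+^\ell$ and $\nabla C_q(w)=0$.

**Theorem 3.3.** *For a regular Gamma-Phi loss $\mathcal L$, the following are equivalent.*

- *(a) $\mathcal L$ is boosting-consistent.*
- *(b) $\mathcal L$ has the first-order transfer property.*
- *(c) $\mathcal L$ is unbounded and gradient-calibrated.*

*If they hold, one may take $\tau_n$ to minimize $t\nu_t^2$ over $\sqrt{T_n}\le t\le T_n$. If they fail, there are a distribution, an admissible schedule and $c_0>0$ such that $\min_{t\le T_n}\mathcal E(f_t)\ge c_0$ with probability tending to one.*

*Proof sketch.* At the time $\tau_n$, boosting satisfies (1). The iterates may still oscillate in $x$, so we pass to a limit in law of $(p(X),f_{\tau_n}(X))$, as in the theory of Young measures. Unboundedness keeps the score differences between labels of positive probability tight, and the gradient condition sends the remaining scores to $-\infty$. Conditionally on $p(X)$, the limit is stationary for a problem with $\ell\le k$ classes.

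Conversely, given a wrong stationary $V$, we build a weak learner that oscillates rapidly and has the law of $V$. An auxiliary region pulls boosting along this weak learner. We then make the span nearly dense with further weak learners, whose coefficients are held near zero by sets of very small probability. The full proof is in Sections 5 and 6. ∎

Gradient-calibration lies between a weak and a strict pointwise inequality.

**Proposition 3.4.**

1. *If $\mathcal L$ is unbounded and gradient-calibrated, then the $\ell$-class loss is star-monotone for every $2\le\ell\le k$.*
2. *Suppose that for each $2\le\ell\le k$ and $q\in\Delta_+^\ell$ there is a $w$ such that $\langle\nabla C_q(v),v-w\rangle\ge0$ for all $v$, with strict inequality for wrong $v$. Then $\mathcal L$ is gradient-calibrated.*

The next two results show that unboundedness and star-monotonicity are needed even when the dictionary does not depend on $n$.

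**Theorem 3.5.** *Let $\mathcal L$ be bounded. There are a distribution with Bayes risk zero, a dictionary with dense span in $L^1$ and $\operatorname{Rad}_n=O(n^{-1/2})$, and $c_0>0$ such that $\min_{t\le n}\mathcal E(f_t)\ge c_0$ with probability tending to one.*

This applies to the multiclass sigmoid loss, which is CC. It also applies to the savage and generalized cross entropy losses.

**Theorem 3.6.** *Let $\mathcal L$ be unbounded and not star-monotone. There are a finitely supported distribution, a dictionary $\{\pm h,\pm h'\}$ whose span contains a minimizer of $R$ over all score functions, and $c_0>0$ such that $\inf_{t\ge0}\mathcal E(f_t)\ge c_0$ with probability tending to one.*

We now apply the characterization to the families of Example 2.2.

**Theorem 3.7.**

1. *For $k=2$, the loss is boosting-consistent if and only if $\psi$ is unbounded and $\psi'(-z)/\psi'(z)$ is non-decreasing in $z$.*
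2. *Let $\omega>0$ be even and $C^1$, with $\omega,\omega'$ bounded and $\int\omega=\infty$. The pairwise comparison loss with*
$$\phi(u)=\int_u^\infty\frac{\omega(s)}{1+e^s}\,ds$$
*is boosting-consistent for every $k$.*
3. *The softmax loss with $G(u)=4\log(1+u/4)$ is boosting-consistent for every $k$. Moreover, if $q\in\Delta^k_+$, $w$ minimizes $C_q$ and $v_y=\max v$, then*
$$(\max q-q_y)^2\le(4+\log k)\,\langle\nabla C_q(v),v-w\rangle. \tag{2}$$
4. *Let $k\ge3$ and let $\mathcal L$ be a softmax loss with $uG'(u)\to0$ as $u\to\infty$. Then $\mathcal L$ is star-monotone if and only if it is a positive affine transform of a generalized cross entropy. Consequently, $\mathcal L$ is not boosting-consistent.*

**Remark 3.8.** In item 2, $\phi(-u)$ grows like $\int_0^u\omega$, which can tend to infinity arbitrarily slowly. Such losses, and the loss in item 3, grow sublinearly and so are nonconvex. Under (2), if $R$ has an integrable minimizer $f^*$, Jensen's inequality gives a regret bound in terms of the gradient:
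$$\mathcal E(f)^2\le(4+\log k)\,R'(f)[f-f^*]\qquad\text{for bounded }f.$$

**Remark 3.9.** The softmax loss with $G(u)=\log\log(3+u)$ is unbounded and CC for every $k$. It is boosting-consistent for $k=2$ (see Appendix B), but by item 4 it is not for any $k\ge3$. The ratio in item 1 is the familiar inverse link, on the odds scale, of a composite binary loss (Reid and Williamson, 2010). Its monotonicity therefore does not settle the multiclass case.

Theorems 3.6 and 3.7 are proved in the appendix.

## 4 Gradients of conditional risks

The entries of $\nabla\mathcal L_y$ sum to zero, and
$$\partial_j\mathcal L_y(v)=\gamma'(\Sigma_y)\,|\phi'(v_y-v_j)|>0\quad(j\ne y),\qquad
\langle\nabla\mathcal L_y(v),v\rangle=\gamma'(\Sigma_y)\sum_{j\ne y}(v_y-v_j)\phi'(v_y-v_j). \tag{3}$$
For nonempty $S\subseteq[k]$, define the gradient of the problem with label set $S$ by
$$\Gamma_S(q,v)=\nabla_v\sum_{y\in S}q_y\,\gamma\Big(\sum_{j\in S\setminus\{y\}}\phi(v_y-v_j)\Big).$$

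**Lemma 4.1.**

1. *$\langle\nabla\mathcal L_y(v),v\rangle$ is bounded below.*
2. *Let $q$ be supported in $S$. Suppose that the differences $v_y-v_j$ stay bounded for $y,j\in S$, and tend to $+\infty$ for $y\in S$, $j\notin S$. Then, uniformly in $q$,*
$$\nabla C_q(v)-\Gamma_S(q,v)\to0,\qquad\langle\nabla C_q(v)-\Gamma_S(q,v),v\rangle\to0 .$$
3. *If $\mathcal L$ is unbounded and $q\in\Delta^\ell_+$, then $C_q$ has compact sublevel sets among centered vectors. In particular, it has a minimizer.*

*Proof.* In the last sum in (3), only positive differences give negative terms, and $u\phi'(u)$ is bounded on $[0,\infty)$. This gives item 1. For item 2, the terms $\phi(u)$, $\phi'(u)$ and $u\phi'(u)$ with $u=v_y-v_j$ and $j\notin S$ vanish in the limit, and $\gamma'$ is uniformly continuous on bounded sets. Item 3 follows from $C_q(v)\ge(\min q)\,\gamma(\phi(\min v-\max v))$. ∎

**Lemma 4.2.** *Suppose that the $\ell$-class loss is not star-monotone. Then there are $p\in\Delta_+^\ell$ and a finitely supported $V$ such that*
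$$\mathbb E\nabla C_p(V)=0,\qquad\mathbb E\langle\nabla C_p(V),V\rangle<0,$$
*and $V$ has an atom $e_y$ with $p_y<\max p$.*

*Proof.* For any finitely supported $V$, the matrix $M_{yj}=\mathbb E\,\partial_j\mathcal L_y(V)$ has positive off-diagonal entries and zero row sums. It is thus the generator of an irreducible Markov chain. Its stationary distribution is the unique $p\in\Delta^\ell$ with $\mathbb E\nabla C_p(V)=0$. This $p$ is positive and depends continuously on $M$.

Take $q,v,w$ with $\nabla C_q(w)=0$ and $\langle\nabla C_q(v),v-w\rangle<0$. Let $V_\epsilon$ have mass $\epsilon$ at $v$, mass $\epsilon^2$ at each $e_y$, and the remaining mass at $w$. The associated distribution $p_\epsilon$ tends to $q$ as $\epsilon\to0$. For small $\epsilon$,
$$\mathbb E\langle\nabla C_{p_\epsilon}(V_\epsilon),V_\epsilon\rangle=\mathbb E\langle\nabla C_{p_\epsilon}(V_\epsilon),V_\epsilon-w\rangle=\epsilon\langle\nabla C_{p_\epsilon}(v),v-w\rangle+O(\epsilon^2)<0 .$$
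Also $p_\epsilon\ne q$, because $\mathbb E\nabla C_q(V_\epsilon)=\epsilon\nabla C_q(v)+O(\epsilon^2)\neq0$. Hence $p_\epsilon$ is not uniform for small $\epsilon$, whether or not $q$ is uniform. Some atom $e_y$ then has the required property. ∎

We will use the theorem of Richter (1957): if $F$ is a measurable map into $\mathbb R^d$ and $F(V)$ is integrable, then $\mathbb EF(V)=\mathbb EF(V')$ for some finitely supported $V'$.

*Proof of Proposition 3.4.* For item 2, a stationary $V$ satisfies $\mathbb E\langle\nabla C_q(V),V-w\rangle=0$. The integrand is nonnegative and is positive at wrong vectors, so $V$ is almost surely not wrong.

For item 1, suppose that star-monotonicity fails, and take $p$ and $V$ from Lemma 4.2. Fix $b>\min C_p$. On the space of centered vectors, $\Theta=(b-C_p)_+^3$ is $C^1$ with compact support. Therefore
$$\int\nabla\Theta=0,\qquad\int\langle\nabla\Theta,v\rangle\,dv=-(\ell-1)\int\Theta<0 .$$
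Since $\nabla\Theta=-3(b-C_p)_+^2\nabla C_p$, a random vector $V'$ with density proportional to $(b-C_p)_+^2$ satisfies
$$\mathbb E\nabla C_p(V')=0,\qquad \mathbb E\langle\nabla C_p(V'),V'\rangle>0 .$$
By Richter's theorem we may take $V'$ to be finitely supported. Some mixture of the laws of $V$ and $V'$, with positive weights, is then stationary for $p$. It has a wrong atom, which contradicts gradient-calibration. ∎

## 5 Proof of Theorem 3.3: sufficiency

### 5.1 Condition (c) implies (b)

Let $f_n$ satisfy (1). It suffices to show that every subsequence has a further subsequence along which $\mathcal E(f_n)\to0$. Write
$$Q=p(X),\qquad S=\operatorname{supp}Q,\qquad F_n=f_n(X),\qquad G_n=\nabla C_Q(F_n).$$

**Step 1: tightness.** The expectations $\mathbb E\,C_Q(F_n)$ are bounded, $\min_{y\in S}Q_y>0$, and $\gamma$ increases to infinity. Hence $\max_{y\in S}\Sigma_y(F_n)$ is bounded in probability. Since $\phi(-\infty)=\infty$, the differences $F_{n,y}-F_{n,j}$ with $y\in S$ and $j\in[k]$ are bounded below in probability.

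Let $V_n$ be the centered restriction of $F_n$ to $S$, extended by zero outside $S$. The sequence $V_n$ is then tight.

**Step 2: labels of probability zero.** On the event $\{j\notin S\}$, (3) gives
$$G_{n,j}=\sum_{y\in S}Q_y\,\gamma'(\Sigma_y(F_n))\,|\phi'(F_{n,y}-F_{n,j})|\ge0 .$$
Taking $g=1\{p_j(\cdot)=0\}e_j$ in (1) shows that $G_{n,j}1\{j\notin S\}\to0$ in $L^1$.

Fix $K$, and consider the event that $j\notin S$, $Q_y\ge1/K$, $\Sigma_y(F_n)\le K$ and $|F_{n,y}-F_{n,j}|\le K$. On this event $\Sigma_y(F_n)\in[\phi(K),K]$, so $G_{n,j}$ exceeds a positive constant depending only on $K$. The probability of the event therefore tends to zero. Together with Step 1, this shows that $F_{n,y}-F_{n,j}\to+\infty$ in probability on $\{y\in S,\ j\notin S\}$.

**Step 3: passage to the limit.** Along a subsequence, $(S,Q,V_n)$ converges in law to a triple $(S,Q,V)$. Put $\Gamma=\Gamma_S(Q,V)$. By Steps 1 and 2 and Lemma 4.1(2),
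$$(Q,\ G_n,\ \langle G_n,F_n\rangle)\ \longrightarrow\ (Q,\ \Gamma,\ \langle\Gamma,V\rangle)\quad\text{in law}.$$
The $G_n$ are uniformly bounded. Testing (1) with continuous functions of $p(x)$ gives $\mathbb E[\Gamma\mid Q]=0$. By Lemma 4.1(1), Fatou's lemma and (1), the variable $\langle\Gamma,V\rangle$ is integrable and $\mathbb E\langle\Gamma,V\rangle\le0$.

**Step 4: conditioning.** Condition on $Q=q$. If $|S|=1$, then $\Gamma=0$. Otherwise, let $w$ minimize the conditional risk of the problem with label set $S$. By Proposition 3.4(1), for almost every such $q$,
$$\mathbb E[\langle\Gamma,V\rangle\mid Q=q]=\mathbb E[\langle\Gamma,V-w\rangle\mid Q=q]\ge0 .$$
By Step 3, equality holds for almost every $q$.

Apply Richter's theorem to the conditional law of $V$. Take as $F$ the triple consisting of $\Gamma$, $\langle\Gamma,V\rangle$ and the indicator that $V|_S$ is wrong for $q|_S$. We obtain a stationary vector with the same probability of being wrong. By gradient-calibration, this probability is zero.

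Finally, define
$$\operatorname{reg}(S,q,v)=\max\{\max q-q_y:\ y\in S,\ v_y=\textstyle\max_{j\in S}v_j\}.$$
This function is bounded and upper semicontinuous, and we have shown that $\operatorname{reg}(S,Q,V)=0$ almost surely. By Step 2 and the portmanteau theorem,
$$\mathcal E(f_n)\le\mathbb E\operatorname{reg}(S,Q,V_n)+\mathbb P(\arg\max F_n\notin S)\to0 .\qquad∎$$

### 5.2 Condition (b) implies (a)

We drop the index $n$ from $\mathcal H$, $T$ and $\tau$. By (R2) and $\eta\beta\le1$,
$$\hat R(f_{t+1})\le\hat R(f_t)-\eta\nu_t^2/2 .$$
Hence $\sum_t\nu_t^2\le K:=2\psi(0)/\eta$. By Cauchy–Schwarz, $f_t\in B\sqrt t\operatorname{conv}\mathcal H$ with $B=\max(1,\eta\sqrt K)$. The time $\tau$ in the theorem satisfies
$$\tau\nu_\tau^2\le K\Big/\sum_{\sqrt T\le t\le T}\frac1t\ \longrightarrow\ 0 .$$
Let $g$ be bounded and let $g_n$ be as in (A2). Both $f_\tau$ and $g_n$ lie in $B\sqrt\tau\operatorname{conv}\mathcal H$. Thus $\hat R'(f_\tau)[f_\tau]$ and $\hat R'(f_\tau)[g_n]$ have absolute value at most $B\sqrt\tau\,\nu_\tau$, which tends to zero.

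To pass to the population, put $A=B\sqrt T$ and
$$\Omega=\sup\{|R(f)-\hat R(f)|:f\in2A\operatorname{conv}\mathcal H\}.$$
By the vector contraction inequality (Maurer, 2016), composing a vector-valued class with $\beta$-Lipschitz real functions gives a class whose Rademacher complexity is at most $\sqrt2\beta$ times its $\operatorname{Rad}_n$. Symmetrization, together with $R(0)=\hat R(0)$, then gives $\mathbb E\,\Omega=O(\sqrt T\operatorname{Rad}_n(\mathcal H))$.

For $f,u\in A\operatorname{conv}\mathcal H$ and $0<\delta\le1$, comparing derivatives with difference quotients yields
$$|R'(f)[u]-\hat R'(f)[u]|\le2\Omega/\delta+\beta\delta A^2 .$$
For $\delta=T^{-3/2}$, the right side tends to zero in probability by (A1). We also have
$$|R'(f_\tau)[g-g_n]|\le\beta\|g-g_n\|_1,\qquad R(f_\tau)\le\psi(0)+\Omega .$$
Therefore $R'(f_\tau)[f_\tau]$, $R'(f_\tau)[g]$ and $\Omega$ all tend to zero in probability.

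Choose a countable $L^1$-dense family of bounded functions $g$. Every subsequence has a further subsequence along which these convergences hold almost surely for the whole family. Since $|R'(f)[g]|\le\beta\|g\|_1$, condition (1) holds almost surely along it, and (b) gives $\mathcal E(f_\tau)\to0$. This proves convergence in probability. ∎

## 6 Proof of Theorem 3.3: necessity

### 6.1 Bounded losses

*Proof of Theorem 3.5.* Let $I_0=[0,2]$ and $I_j=[2^j,2^{j+1}]$ for $j\ge1$. Put
$$W_j=\max_{z\in I_j}|\psi'(-z)|,\qquad W=\min_{[-1,3]}|\psi'|>0 .$$
Since $\psi$ is bounded and monotone, $\psi'$ is integrable. By (R3), it follows that $\sum_j2^jW_j<\infty$.

**The distribution.** Let $\mathcal X=\{a,b_0,b_1,\dots\}$, and give every point the label $1$. Assign mass $\mu$ to $a$ and mass $\mu_j=8\mu2^jW_j/W$ to $b_j$, where $\mu$ normalizes the total.

Call a sample *$J$-good* if $\hat\mu\le2\mu$ and $\hat\mu_j\ge\mu_j/2$ for all $j\le J$. Choose $N_0<N_1<\cdots$ so that a sample of any size $n\ge N_J$ is $J$-good with probability at least $1-2^{-J}$.

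**The dictionary.** Choose $\lambda_j>0$ with
$$\lambda_j\le\min(2^{-j},1/N_{j+1}),\qquad\beta\lambda_j<2\mu\min_{i\le j}W_i .$$
Define $h(a)=-e_1$ and $h(b_j)=2^{-j}e_1$. Let $\mathcal D$ be an orthonormal basis of the hyperplane orthogonal to $e_1-\mathbf 1/k$. The dictionary consists of
$$\pm h,\qquad\pm\lambda_j1_{b_j}e_1,\qquad\pm\lambda_j1_{b_j}d,\qquad\pm1_ad\qquad(j\ge0,\ d\in\mathcal D).$$
Its span is dense, because $\mathcal D\cup\{e_1\}$ is a basis and $h-\sum_{j\le J}2^{-j}1_{b_j}e_1\to-1_ae_1$. The supremum norms of its elements are summable, so $\operatorname{Rad}_n=O(n^{-1/2})$.

**The trajectory.** By symmetry, $\nabla\mathcal L_1(ze_1)$ is a multiple of $e_1-\mathbf 1/k$. By induction, the elements involving $\mathcal D$ always have zero edge, and the iterates have the form
$$f_t(a)=-z_te_1,\qquad f_t(b_j)=(2^{-j}z_t+r_{j,t})e_1 .$$
Let $N_J\le n<N_{J+1}$, and suppose that the sample is $J$-good. If $j\le J$, $z_t\in I_j$ and $|r_{j,t}|\le1$, then the edge of $h$ satisfies
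$$-\hat\mu|\psi'(-z_t)|+\sum_i\hat\mu_i2^{-i}|\psi'(2^{-i}z_t+r_{i,t})|\ \ge\ -2\mu W_j+4\mu W_j=2\mu W_j. \tag{4}$$

Let $j(t)$ be the least $j\ge0$ with $z_t\le2^{j+1}$. We claim that, until $z_t$ first exceeds $2^{J+1}$, it is non-decreasing and $r_{j,t}=0$ for all $j\ge j(t)$. This holds initially. If it holds at time $t$, then (4) applies with $j=j(t)$. The edge of $\pm\lambda_j1_{b_j}e_1$ is at most $\beta\lambda_j$, so no such element with $j\ge j(t)$ is selected. Neither is $-h$. This proves the claim.

For all $t\le n$ we have $|r_{J,t}|\le n\lambda_J\le1$. By (4), $z_t$ cannot decrease while it lies in $I_J$. Its steps have size at most one, so after exceeding $2^{J+1}$ it stays above $2^{J+1}-1$.

Thus $z_t\ge0$ for all $t\le n$. The point $a$ is misclassified at all these times, so $\mathcal E(f_t)\ge\mu$. ∎

With $T_n=\lfloor n^{1/5}\rfloor$, this proves the failure statement of Theorem 3.3 for bounded losses.

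### 6.2 Two lemmas

**Lemma 6.1 (Trap).** *Let $u_0,\dots,u_N$ be score functions taking finitely many values, and put $\Phi(\theta)=R(\sum_i\theta_iu_i)$. Let $\mathcal B=\prod_{i=0}^N[a_i,b_i]$, where $0<a_0<b_0$ and $a_i<0<b_i$ for $i\ge1$. Let $\Lambda=\{(s,0,\dots,0):0\le s\le a_0\}$. Suppose that*

- *$\partial_0\Phi<0$ on $\Lambda$, and*
- *for each $i\ge0$, $\partial_i\Phi<0$ on the face $\theta_i=a_i$ of $\mathcal B$, and $\partial_i\Phi>0$ on the face $\theta_i=b_i$.*

*Then there is a dictionary $\{\pm\lambda_iu_i\}$ with all $\lambda_i>0$ such that, with probability tending to one, the coefficient vector of $f_t$ lies in $\Lambda\cup\mathcal B$ for all $t$.*

*Proof.* By compactness there is $\sigma\in(0,b_0-a_0)$ such that the sign conditions hold with margin $2\sigma$, both on $\Lambda$ and at all points of $\mathcal B$ within distance $\sigma$ of the relevant face. The empirical gradient depends linearly on finitely many empirical frequencies, so it converges uniformly on compact sets. With probability tending to one, $\hat\Phi$ therefore satisfies the same conditions with margin $\sigma$.

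Let $U=\max_i\sup|u_i|$. The better of $\pm\lambda_iu_i$ has edge $\lambda_i|\partial_i\hat\Phi|$. Selecting it changes $\theta_i$ by $-\eta\lambda_i^2\partial_i\hat\Phi$, which has size at most $\lambda_i^2U$. Choose $\lambda_0$ with $\lambda_0U\le1$ and $\lambda_0^2U<\sigma$. For $i\ge1$, choose $\lambda_i\le\lambda_0$ with $\lambda_i\beta U<\lambda_0\sigma$.

On $\Lambda$, the selected element is $\lambda_0u_0$. So $\theta_0$ increases by less than $\sigma$, and the next point lies in $\Lambda\cup\mathcal B$. A step from $\mathcal B$ could cross a face only by changing the corresponding coordinate from within distance $\sigma$ of that face. Such a step moves away from the face. ∎

**Lemma 6.2 (Anchor).** *Let $\mathcal L$ be unbounded. There are $p^\circ\in\Delta_+^k$ with $p_1^\circ>p_2^\circ=\dots=p_k^\circ$, and $t_0>0$, such that $c(t)=C_{p^\circ}(te_1)$ satisfies*
$$c'<0\text{ on }[0,t_0),\qquad c'(t_0)=0,\qquad c''(t_0)>0 .$$
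*Moreover, $\nabla C_{p^\circ}(te_1)=\frac k{k-1}c'(t)(e_1-\mathbf 1/k)$.*

*Proof.* The function $\tilde\psi(t)=\mathcal L_2(te_1)$ increases to infinity, while $\psi$ is decreasing and nonnegative. Hence the positive $C^1$ function $\varrho=-\tilde\psi'/\psi'$ is unbounded on $[0,\infty)$. Also $\varrho(0)=1/(k-1)$.

By Sard's theorem, $\varrho$ has a regular value $\pi/(1-\pi)>1/(k-1)$. Let $t_0$ be the first positive point at which this value is attained. Then $\varrho'(t_0)>0$. With $p_1^\circ=\pi$,
$$c'=(1-\pi)\,|\psi'|\,\Big(\varrho-\frac\pi{1-\pi}\Big),$$
which gives the three properties. The gradient formula follows from symmetry in the labels $2,\dots,k$. ∎

### 6.3 Unbounded losses that are not gradient-calibrated

Let $V$ be stationary for $q\in\Delta_+^\ell$, with an atom $\bar v$ and a label $\bar y$ such that $\bar v_{\bar y}=\max\bar v$ and $q_{\bar y}<\max q$. Put $p=(q,0,\dots,0)\in\Delta^k$.

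For small $\xi>0$, form $V^\xi\in\mathbb R^k$ from $V$ by replacing the atom $\bar v$ with $\bar v+\xi e_{\bar y}$ and appending $k-\ell$ entries equal to $-1/\xi$. The modified atom has $\bar y$ as its unique maximizer.

**The distribution.** Take $p^\circ,t_0,c$ from Lemma 6.2. Fix $\rho>0$ such that $c''>0$ on $[t_0-2\rho,t_0+2\rho]$, and put
$$\delta_0=\min\{1/2,\ \rho/(2t_0)\},\qquad c_1=\min|c'(t_0\pm\rho/2)| .$$
Let $\mathcal X$ consist of two disjoint copies $A$ and $B$ of $[0,1]$, with uniform measures of total mass $\epsilon$ and $1-\epsilon$. The label distribution is $p$ on $A$ and $p^\circ$ on $B$. We fix $\epsilon>0$ so small that the following two properties hold.

- (i) The derivative of $(1-\epsilon)c(st_0)+\epsilon\,\mathbb EC_q(sV)$ has the sign of $s-1$ on $[0,1+\delta_0]$.
- (ii) For all small $\xi$, the derivative of $(1-\epsilon)c(st_0)+\epsilon\,\mathbb EC_p(sV^\xi)$ is negative on $[0,1/2]$.

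To obtain (i), note that $c'(st_0)/(s-1)$ extends to a positive continuous function on $[0,1+\delta_0]$, while $\frac d{ds}\mathbb EC_q(sV)=O(|s-1|)$ by stationarity. To obtain (ii), note that the appended entries contribute only negative terms to $\frac d{ds}\mathbb EC_p(sV^\xi)$. Since $\gamma'$ is bounded, this derivative is bounded above uniformly in $\xi$.

**The first weak learner.** Fix $j\ge1$, and divide each of $A$ and $B$ into $2^j$ equal intervals. Enumerate the pairs consisting of an interval and a label as $(I_i,y_i)$, $i=1,\dots,N$. Put $\kappa=1/(jN)$.

Let $u_0=t_0e_1$ on $B$. On each interval of $A$, let $u_0$ be a step function with the law of $V^\xi$.

By Lemma 4.1(2), as $\xi\to0$, the derivative $\frac d{ds}R(su_0)$ converges to the derivative in (i), uniformly for $s\in[1/2,3/2]$. In the same sense, the average of $\nabla C_p(su_0)$ over each interval of $A$ converges to $(\mathbb E\nabla C_q(sV),0)$. This limit vanishes at $s=1$, as does the gradient $\nabla C_{p^\circ}(st_0e_1)$ on $B$. Choosing first $\delta\in(0,\delta_0]$ and then $\xi$ small enough, and using (ii), we obtain
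$$\tfrac d{ds}R(su_0)<0\ \text{ on }[0,1-\delta],\qquad\tfrac d{ds}R(su_0)>0\ \text{ at }s=1+\delta, \tag{5}$$
$$\big|R'(su_0)[1_{I_i}e_{y_i}]\big|\le\kappa c_1/2\qquad\text{for }|s-1|\le\delta\text{ and all }i. \tag{6}$$

**The remaining weak learners.** Choose disjoint sets $D_1,\dots,D_N\subset B$, each of probability $m\le\kappa/N$, and let $D$ be their union. Define
$$u_i=1_{I_i\setminus D}\,e_{y_i}+\frac\kappa m1_{D_i}e_1,\qquad\mathcal B=[1-\delta,1+\delta]\times\Big[-\frac{\rho m}\kappa,\frac{\rho m}\kappa\Big]^N .$$
Then $\|u_i-1_{I_i}e_{y_i}\|_1\le2\kappa$. Write $f_\theta=\sum_i\theta_iu_i$. For $i\ge1$,
$$\partial_i\Phi(\theta)=\kappa\,c'\big(\theta_0t_0+\kappa\theta_i/m\big)+R'(f_\theta)[1_{I_i\setminus D}e_{y_i}]. \tag{7}$$
On the face $\theta_i=\pm\rho m/\kappa$, the argument of $c'$ lies on the corresponding side of $t_0$, at a distance between $\rho/2$ and $3\rho/2$. The first term in (7) therefore has sign $\pm$ and size at least $\kappa c_1$.

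Now let $m\to0$. Uniformly on $\mathcal B$, the difference $f_\theta-\theta_0u_0$ is $O(m)$ outside $D$ and has size at most $\rho$ on $D$. So it tends to zero in $L^1$. By (R2) and (6), for small $m$ the second term in (7) has absolute value less than $\kappa c_1$. By (R2) and (5), the sign conditions on $\partial_0\Phi$ hold as well. Lemma 6.1 now provides a finite dictionary $\mathcal H^{(j)}$.

**Every trapped iterate errs.** For small $m$ and every nonzero $\theta\in\Lambda\cup\mathcal B$, the function $f_\theta$ predicts $\bar y$ on the part of $A$ where $u_0$ equals the modified atom. At $\theta=0$ it predicts $k$ on $B$. Hence
$$\mathcal E(f_\theta)\ge c_0:=\min\big\{\epsilon\,\mathbb P(V=\bar v)(\max q-q_{\bar y}),\ (1-\epsilon)(p_1^\circ-p_k^\circ)\big\}.$$
Neither $c_0$ nor the distribution depends on $j$.

**The schedule.** Let $T_n=\lfloor n^{1/5}\rfloor$. For each fixed $j$, the following hold for all large $n$.

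- The conclusion of Lemma 6.1 holds with probability at least $1-1/j$.
- $T_n^2\operatorname{Rad}_n(\mathcal H^{(j)})\le T_n^2|\mathcal H^{(j)}|/\sqrt n\le1/j$.
- $T_n^{1/4}\operatorname{conv}\mathcal H^{(j)}$ contains every $\sum_{i\ge1}\theta_iu_i$ with $\max_i|\theta_i|\le j$.

Take $\mathcal H_n=\mathcal H^{(j(n))}$, where $j(n)\to\infty$ so slowly that these properties hold. Then (A1) holds.

For (A2), let $g$ be bounded and let $\theta_i$ be the average of $g_{y_i}$ over $I_i$. The step functions $\sum_i\theta_i1_{I_i}e_{y_i}$ converge to $g$ in $L^1$ as $j\to\infty$. They differ from $\sum_{i\ge1}\theta_iu_i$ by at most $2\sup|g|/j$ in $L^1$.

The schedule is therefore admissible, and $\inf_t\mathcal E(f_t)\ge c_0$ with probability tending to one. This shows that (a) implies (c), and completes the proof of Theorem 3.3. ∎

## 7 Discussion

Classification-calibration does not ensure that boosting with a nonconvex loss is consistent. Theorem 3.3 identifies the property that does. It excludes the standard bounded losses, but it allows losses whose weights vanish on badly misclassified examples.

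Our lower bounds use specially constructed dictionaries, so they do not say that a particular dictionary, such as decision trees, must fail. For unbounded losses they use either an asymptotically dense sequence of dictionaries or a fixed dictionary whose span contains the risk minimizer. We do not know whether gradient-calibration remains necessary if one allows only a single dictionary with dense span. Other open directions are boosting with exact line search, and the noise tolerance of the losses in Theorem 3.7 when the model is misspecified.

## References

- P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. *NeurIPS*, 1995.
- P. Bartlett and M. Traskin. AdaBoost is consistent. *JMLR* 8, 2007.
- O. Beijbom, M. Saberian, D. Kriegman and N. Vasconcelos. Guess-averse loss functions for cost-sensitive multiclass boosting. *ICML*, 2014.
- G. Biau and B. Cadre. Optimization by gradient boosting. In *Advances in Contemporary Statistics and Econometrics*, 2021.
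- P. Bickel, Y. Ritov and A. Zakai. Some theory for generalized boosting algorithms. *JMLR* 7, 2006.
- D. Foster, A. Sekhari and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.
- L. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* 15, 1987.
- A. H. Li and J. Bradic. Boosting in the presence of outliers: adaptive classification with nonconvex loss functions. *JASA* 113, 2018.
- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning* 78, 2010.
- A. Mao, M. Mohri and Y. Zhong. Cross-entropy loss functions: theoretical analysis and applications. *ICML*, 2023.
- L. Mason, J. Baxter, P. Bartlett and M. Frean. Boosting algorithms as gradient descent. *NeurIPS*, 1999.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
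- S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2018.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- R. Nock and Y. Mansour. How to boost any loss function. *NeurIPS*, 2024.
- M. Reid and R. Williamson. Composite binary losses. *JMLR* 11, 2010.
- H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* 3, 1957.
- M. Saberian and N. Vasconcelos. Multiclass boosting: margins, codewords, losses, and algorithms. *JMLR* 20, 2019.
- T. Sypherd, M. Diaz, J. K. Cava, G. Dasarathy, P. Kairouz and L. Sankar. A tunable loss function for robust classification: calibration, landscape, and generalization. *IEEE Trans. Inf. Theory* 68, 2022.
- A. Tewari and P. Bartlett. On the consistency of multiclass classification methods. *JMLR* 8, 2007.
- Y. Wang and C. Scott. On classification-calibration of Gamma-Phi losses. *COLT*, 2023.
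- Y. Wang and C. Scott. Unified binary and multiclass margin-based classification. *JMLR* 25, 2024.
- T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR* 5, 2004.
- T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Ann. Statist.* 33, 2005.
- Z. Zhang and M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. *NeurIPS*, 2018.

## Appendix A. Proof of Theorem 3.6

Take $p$ and $V$ from Lemma 4.2 with $\ell=k$, and put $\Psi=\mathbb E\langle\nabla C_p(V),V\rangle<0$. Take $p^\circ,t_0,c$ from Lemma 6.2. Let $p'\in\Delta_+^k$ be close to $e_1$. Let $w,w^\circ,w'$ be centered minimizers of $C_p,C_{p^\circ},C_{p'}$.

The first entries of $w^\circ$ and $w'$ are maximal, since otherwise swapping two entries would decrease the risk (Wang and Scott, 2023, Lemma 4.2). Since $c'(0)\ne0$, we have $w^\circ\ne0$ and hence $w_1^\circ>0$.

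Define the instances, their weights and two score functions as follows. Normalizing the weights changes none of the signs below.

| instance | weight | label distribution | $u_0$ | $u_1$ |
|---|---|---|---|---|
| each atom $v$ of $V$ | $\epsilon\,\mathbb P(V=v)$ | $p$ | $v$ | $w$ |
| $x^\circ$ | $1-\epsilon$ | $p^\circ$ | $t_0e_1$ | $w^\circ$ |
| $x'$ | $m$ | $p'$ | $0$ | $w'$ |

Then $u_1$ minimizes $R$. Let $\Phi_0$ be $\Phi$ with the contribution of $x'$ omitted. As $\epsilon\to0$, uniformly for bounded $z$,
$$\partial_0\Phi_0(1+\epsilon z,0)=\epsilon\big(t_0^2c''(t_0)z+\Psi\big)+o(\epsilon),$$
$$\partial_1\Phi_0(1+\epsilon z,0)=\epsilon z\,t_0c''(t_0)\tfrac k{k-1}w_1^\circ+o(\epsilon).$$
The second formula uses $\mathbb E\nabla C_p(V)=0$. Put $z_*=-\Psi/(t_0^2c''(t_0))$ and $[a_0,b_0]=[1+\epsilon z_*/2,\ 1+2\epsilon z_*]$. For a small fixed $\epsilon$, there are $0<d_1\le d_2$ such that, on the axis $\theta_1=0$,
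$$\partial_0\Phi_0<0\text{ on }[0,a_0],\qquad\partial_0\Phi_0>0\text{ at }b_0,\qquad d_1\le\partial_1\Phi_0\le d_2\text{ on }[a_0,b_0].$$
The expansions give these statements for $\theta_0\ge1$. Just to the left of $1$, both $x^\circ$ and the atoms contribute negatively to $\partial_0\Phi_0$. On the rest of $[0,1]$, the negative contribution of $x^\circ$ dominates.

Now let $p'\to e_1$. Then $|w'|\to\infty$, because $\mathcal L_1$ has no critical point. Put $\chi(z)=C_{p'}(zw'/|w'|)$ and $c_2=|\psi'(0)|/(2k)$. The largest entry of a centered unit vector is at least $1/k$, so eventually $\chi'(0)\le-2c_2$. By (R2), $\chi'(-c_2/\beta)\le-c_2$.

Set $K=2d_2/c_2$, $Z=2K\psi(0)/d_1$ and $m=K/|w'|$. Since $\chi\ge0$ and $\chi(0)=\psi(0)$, the mean value theorem gives $z_+\in(0,Z)$ with $K\chi'(z_+)\ge-d_1/2$. Let
$$a_1=-\frac{c_2}{\beta|w'|},\qquad b_1=\frac{z_+}{|w'|}.$$
We have $\partial_0\Phi=\partial_0\Phi_0$ and $\partial_1\Phi=\partial_1\Phi_0+K\chi'(\theta_1|w'|)$. The interval $[a_1,b_1]$ shrinks to zero. Therefore $\partial_1\Phi\le-d_2+o(1)$ on the face $\theta_1=a_1$, and $\partial_1\Phi\ge d_1/2-o(1)$ on the face $\theta_1=b_1$. The signs of $\partial_0\Phi$ persist on the other two faces.

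Lemma 6.1 thus applies when $p'$ is close enough to $e_1$. For every nonzero $\theta\in\Lambda\cup\mathcal B$, the wrong atom $e_y$ of Lemma 4.2 receives the label $y$. At $\theta=0$, the point $x^\circ$ receives the suboptimal label $k$. So $\mathcal E$ is bounded away from zero on $\Lambda\cup\mathcal B$. ∎

## Appendix B. Proof of Theorem 3.7

Throughout, we combine Theorem 3.3 with Proposition 3.4.

**Item 1.** Put $z=v_1-v_2$ and $\varrho(z)=\psi'(-z)/\psi'(z)$. Then
$$C_q'(z)=|\psi'(z)|\,(q_2\varrho(z)-q_1).$$
Each $z$ is critical exactly when $q_1/q_2=\varrho(z)$. Hence star-monotonicity is equivalent to $\varrho$ being non-decreasing, which proves necessity.

For sufficiency, let $w\in\mathbb R$ minimize $C_q$. If $q_1=q_2$, no vector is wrong. If $q_1>q_2$, then $\varrho(w)>1=\varrho(0)$, so $w>0$. For a wrong value $z\le0$ we have $C_q'(z)<0$, and hence $C_q'(z)(z-w)>0$. The case $q_1<q_2$ is symmetric.

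**Item 2.** The loss is regular and unbounded, and $\phi'(-u)=e^u\phi'(u)$. Take the Bradley–Terry scores $w_y=\log q_y$, and write $v_{ij}=v_i-v_j$. Then
$$\langle\nabla C_q(v),v-w\rangle=\sum_{i<j}|\phi'(v_{ij})|\,\big(q_je^{v_{ij}}-q_i\big)\Big(v_{ij}-\log\frac{q_i}{q_j}\Big).$$
Every term is nonnegative. The sum vanishes only if $v-w$ is constant, and in that case $v$ is not wrong.

**A formula for softmax losses.** Put $r(t)=G'(-\log t)/t$ for $0<t<1$. Let $s=\operatorname{softmax}(v)$ and $a=\operatorname{softmax}(w)$. Since $\nabla\mathcal L_y(v)=s_yr(s_y)(s-e_y)$, the vector $w$ is critical for $C_q$ exactly when
$$q_y=\frac1{Z\,r(a_y)}\ \text{ for all }y,\qquad\text{where } Z=\sum_y\frac1{r(a_y)} .$$
Let $u_y=\log(s_y/a_y)$ and $D=\sum_ys_yu_y\ge0$. The vectors $u$ and $v-w$ differ by a constant, so for such $w$,
$$Z\,\langle\nabla C_q(v),v-w\rangle=\sum_ys_y\frac{r(s_y)}{r(a_y)}(D-u_y). \tag{8}$$

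**Item 3.** Here $1/r(t)=t(1-\frac14\log t)$, which is increasing, and
$$Z=1-\tfrac14\sum_ya_y\log a_y\le1+\tfrac14\log k .$$
The right side of (8) equals $\sum_ya_y\rho_y(D-u_y)$, where $\rho_y=(4-\log a_y)/(4-\log s_y)$. We claim that
$$\rho_yu_y\le2(e^{u_y/2}-1).$$
If $u_y\ge0$, this follows from $\rho_y\le1+u_y/4$ and the exponential series. If $u_y=-x<0$, then $\rho_y\ge4/(4+x)$. The claim then follows from $e^{-x/2}\ge(4-x)/(4+x)$, which is equivalent to $\tanh(x/4)\le x/4$.

Dropping the term containing $D$ and applying Cauchy–Schwarz gives
$$Z\,\langle\nabla C_q(v),v-w\rangle\ge\sum_y(\sqrt{a_y}-\sqrt{s_y})^2\ge\tfrac14\Big(\sum_y|a_y-s_y|\Big)^2 .$$
Let $i$ maximize $a$, and hence $q$. Let $y$ maximize $v$, and hence $s$. Since $1-\frac14\log a_i\le Z$,
$$q_i-q_y\le\frac{(a_i-a_y)(1-\frac14\log a_i)}Z\le a_i-a_y\le\sum_j|a_j-s_j| .$$
These inequalities prove (2) for every number of classes. The loss is regular and unbounded, so it is boosting-consistent.

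**Item 4.** Suppose that $\mathcal L$ is star-monotone, so that (8) is nonnegative for all $a,s\in\Delta_+^k$. Fix $a$ and let $s\to(t,1-t,0,\dots,0)$ with $0<t<1$. Since $uG'(u)\to0$, the terms with $y\ge3$ vanish in the limit. We obtain
$$\Big(\frac{r(t)}{r(a_1)}-\frac{r(1-t)}{r(a_2)}\Big)\Big(\log\frac t{a_1}-\log\frac{1-t}{a_2}\Big)\le0 .$$
The second factor changes sign at $t=a_1/(a_1+a_2)$, so the first factor vanishes there. Because $k\ge3$, the numbers $a_1,a_2$ can be any positive numbers with sum less than one. Thus $r(a_1)/r(a_2)$ depends only on $a_1/a_2$ in this range.

It follows that $r(\lambda x)/r(x)=r(\lambda x')/r(x')$ whenever $0<\lambda<1$ and $x+x'<1$. Comparing any two points of $(0,1)$ with a common small $x'$ shows that this ratio depends only on $\lambda$. As a function of $\lambda$ it is positive, continuous and multiplicative, so it is a power. Hence $r(x)=bx^{\alpha-1}$ for some $b>0$ and $\alpha\in\mathbb R$. This means $G'(u)=be^{-\alpha u}$, and the hypothesis forces $\alpha>0$.

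For this $r$, the right side of (8) is minus the covariance of $e^{(\alpha-1)u_y}$ and $u_y$ when $y$ is drawn from $s$. It is always nonnegative if $\alpha\le1$, and it is negative for $s\ne a$ if $\alpha>1$. This proves the equivalence. A loss as in item 4 is therefore either bounded or not star-monotone, so it is not boosting-consistent. ∎

**The example in Remark 3.9.** For $k=2$ and $t=1/(1+e^{-z})$, we have $\psi'(-z)/\psi'(z)=r(1-t)/r(t)$. For $G(u)=\log\log(3+u)$ we have $(\log G')'\ge-2/3$. So $e^uG'(u)$ is increasing, $r$ is decreasing, and item 1 applies.
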